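# THE WORST-CASE ERROR OF THE LAGRANGIAN BOUND FOR JOB SHOP SCHEDULING

Claude

*Autonomous unpublished manuscript*

We determine how far Fisher's Lagrangian bound can lie below the minimum total tardiness of a job shop. Suppose there are $n$ jobs with at most $\mu$ tasks each, where $\ln n\le\mu\le n$, and measure time in units of the longest task. The worst-case duality gap per job is then $\exp\Theta(\sqrt{\ln n\ln\mu})$. A polynomial algorithm based on the dual finds a schedule with an error of this order. Unless P = NP, no polynomial algorithm improves on this guarantee except in the constant of the exponent. The upper estimate is independent of the number of machines, and a version of it holds for every $\mu$, for precedence networks within jobs, and for arbitrary nondecreasing costs. The lower estimate also shows that the gap per job can be exponential in the number of machines, in contrast with the classical polynomial estimates for makespan. For total tardiness on one machine, the gap per job is at most the average processing time.

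## 1. Introduction

The job shop problem requires a choice of start times for the tasks of $n$ jobs. Each task needs a specified machine for a known time, the tasks of a job must be performed in a given order, and a machine can handle only one task at a time. Fisher [9, 10] obtained lower bounds for such problems by charging a price for each machine in each period and letting the jobs schedule themselves. For total tardiness on one machine, his bounds averaged 99.6% of the optimal value [10]. He offered this experience as evidence for the value of the approach in network scheduling, where it has since been widely applied [11, 13].

We will determine how accurate the bound is in the worst case. Let $\mu$ denote the largest number of tasks in a job and $p$ the longest processing time. We show that a schedule can always be found whose tardiness per job exceeds the bound by at most $p\exp O(\sqrt{\ln n\ln\mu})$ when $\ln n\le\mu\le n$, and by at most $p\,n^{o(1)}$ when $\mu$ is fixed. In the first range the estimate is sharp up to the constant in the exponent. Moreover, it is NP-hard in this range to tell a problem with no tardiness from one whose tardiness is of that order. In this sense the dual is as accurate as any bound computable in polynomial time, unless P = NP.

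The general gap estimate of Aubin and Ekeland [1] grows with the number of dualized constraints and is of little use when there is a constraint for every period. For makespan, vector summation methods [3, 16] give schedules within $O(m\mu^3p)$ of the largest machine load, where $m$ is the number of machines. Fluid relaxations have been rounded for makespan by Bertsimas and Gamarnik [4], Bertsimas and Sethuraman [6], and Nazarathy and Weiss [14]. The work closest to ours is that of Bertsimas, Gamarnik and Sethuraman [5], who obtain a bounded error per job for holding costs when the set of job types is fixed. Here all jobs may differ and each has its own cost function. We know of no earlier estimate of order $n^{o(1)}$ in this setting. Our examples also show that, with due dates, no estimate polynomial in $m$, $\mu$ and $p$ is possible.

Several of our tools are known. Staggering the stages of a job goes back to [3, 16], and random delays to Leighton, Maggs and Rao [12]. Our rounding lemma follows Bansal and Kulkarni [2], and our waiting times are estimated by a busy period argument of the kind used by Cruz [8]. The new element in the upper estimate is a hierarchy of priority levels which makes these devices work on machines with no spare capacity. The new element in the lower estimate is a nesting of routes which multiplies the work in process at each level.

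Section 2 defines the dual and states the main results. Section 3 constructs a schedule from the dual. Section 4 gives the difficult problems. Section 5 returns to one machine.

## 2. The dual problem

There are $n\ge2$ jobs. Job $j$ has at most $\mu$ tasks, related by an acyclic precedence network and numbered $1,2,\dots$ so that predecessors come first. In a *job shop* each network is a chain, and a job may visit a machine more than once. Task $k$ of job $j$ occupies machine $i(j,k)$ without interruption for $p_{jk}\in\{1,\dots,p\}$ periods. The job may have an integer release date $a_j\ge0$.

A *schedule* is a set of integer start times satisfying the release, precedence and machine constraints. The cost of job $j$ is a nondecreasing function $f_j$ of its vector of start times, and $z^*$ is the minimum total cost. We say that $f_j$ has *slope at most* $\omega_j$ if adding 1 to all the start times never increases $f_j$ by more than $\omega_j$. Tardiness with weight $\omega_j$ is an example.

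Let $T=\max_j a_j+\sum_{j,k}p_{jk}$. Any schedule can be shifted left so that it ends by $T$. A *plan* for job $j$ is an integer vector of start times which satisfies its release and precedence constraints and completes it by $T$. Let $X_j$ be the set of plans. For prices $u\ge0$ the Lagrangian problem is

$$w(u)=\sum_j\min_{y\in X_j}\Big(f_j(y)+\sum_k\sum_{t=y_k+1}^{y_k+p_{jk}}u_{i(j,k),t}\Big)-\sum_{i,t}u_{it},$$

and the dual bound is $w^*=\max_{u\ge0}w(u)\le z^*$.

A *fractional schedule* assigns each job a probability distribution on $X_j$ so that the expected number of tasks on each machine in each period is at most 1. By linear programming duality, $w^*$ is the least expected cost of a fractional schedule.

**Theorem 2.1.** *There is a quantity*

$$B=O\Big(\mu^4p\,\ln(n\mu)\,\exp\big(2\sqrt{\ln n\,\ln(\mu+2)}\big)\Big)$$

*for which the following hold.*

(a) *If there are no release dates, there are plans $y_j$ with $\sum_jf_j(y_j)\le w^*$ and a schedule in which every task starts at most $B$ periods later than planned.*

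(b) *If each $f_j$ has slope at most $\omega_j$, then $z^*\le w^*+B\sum_j\omega_j$, with or without release dates.*

*For weighted tardiness in a job shop without release dates, a schedule of cost at most $z^*+(B+p)\sum_j\omega_j$ can be found in polynomial time.*

**Theorem 2.2.** *There are positive constants $c$, $p_0$ and $n_0$ such that the following hold for total tardiness in job shops with no release dates and with processing times at most $p_0$.*

(a) *If $n\ge n_0$ and $\ln n\le\mu\le n$, some problem with $n$ jobs of at most $\mu$ tasks has $w^*=0$ and*

$$z^*\ge n\exp\big(c\sqrt{\ln n\ln\mu}\big).\tag{2.1}$$

(b) *Let $\mu=\mu(n)$ be computable in polynomial time and satisfy $\ln n\le\mu\le n$. For problems with $n$ jobs of at most $\mu$ tasks, it is NP-hard to distinguish $z^*=0$ from* (2.1).

(c) *For every $L\ge1$, some problem with $O(L)$ machines and $O(L)$ tasks per job has $w^*=0$ and $z^*\ge c\,2^Ln$.*

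If $\ln n\le\mu\le n$, then $B=p\exp O(\sqrt{\ln n\ln\mu})$, so the two theorems agree up to the constant in the exponent.

## 3. Construction of a schedule from the dual

Rounding a fractional schedule creates queues, so the tasks of a job must be spread apart to leave time for waiting. Spreading them overloads machines and creates longer queues. We escape this circle by giving a small fraction of the jobs lower priority. The others then see spare capacity and have short waits. The demoted jobs are treated in the same way on a longer time scale.

Set

$$L=\Big\lceil\sqrt{\ln n/\ln(\mu+2)}\Big\rceil,\qquad K=\lceil n^{1/L}\rceil,\qquad \Delta=40\mu p\,\lceil\ln(n\mu(L+3))\rceil,$$

$$\lambda_\ell=(\mu+2)^\ell(\Delta+2p),\qquad \Lambda_\ell=K^\ell\lambda_\ell,\qquad B=\mu(K+2)\lambda_{L+1}.$$

Both $n^{1/L}$ and $(\mu+2)^{L-1}$ are at most $\exp\sqrt{\ln n\ln(\mu+2)}$, so $B$ has the stated order. Since $\lambda_\ell=\lambda_0+(\mu+1)\sum_{h<\ell}\lambda_h$, we have

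$$\lambda_\ell\ge2p+(\ell+1)\Delta+\mu\sum_{h<\ell}\lambda_h.\tag{3.1}$$

Let $\gamma_\ell=K^{-\ell}-K^{-\ell-1}$ for $0\le\ell<L$, and let $\gamma_L=K^{-L}$. These numbers sum to 1, and $\gamma_\ell\Lambda_\ell\le\lambda_\ell$. Put $\theta=1$ for part (a) of Theorem 2.1 and $\theta=0$ for part (b).

**Scheduling algorithm**

*Step 1.* Take an optimal fractional schedule. An *option* for job $j$ is a triple $(y,\ell,S)$, distributed with independent components as follows. The plan $y$ follows the fractional schedule, the *level* is $\ell$ with probability $\gamma_\ell$, and, given $\ell$, the shift $S$ is uniform on $\{0,\dots,K\mu\Lambda_\ell-1\}$. The option gives task $k$ the *ready time*

$$\rho_k=y_k+S+(k-1)\Lambda_\ell-\theta(K+1)\mu\Lambda_\ell.\tag{3.2}$$

Its cost is $f_j(y)$ in case (a) and $f_j(y)+\omega_j(K+1)\mu\Lambda_\ell$ in case (b).

*Step 2.* Select one option for each job by Lemma 3.2 below.

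*Step 3.* Rank the tasks on each machine by increasing level, then by ready time, breaking ties in a fixed way. Whenever a machine is free, start the first unprocessed task whose ready time has arrived. Ignore precedence constraints and allow negative times. In case (b), stop.

*Step 4.* Call a task *early* if it starts before time 0. Delay all other tasks by $B$. Reschedule the early tasks in $\mu$ consecutive rounds of length $B/\mu$ beginning at time 0, performing those numbered $k$ in round $k$.

The next three lemmas justify the algorithm. By *work* we mean total processing time, and $I$ denotes a set of consecutive integers.

**Lemma 3.1.** *On any machine, the expected work of level $\ell$ with ready time in $I$ is at most $\gamma_\ell(|I|+\mu\Lambda_\ell)$. If $\ell<L$, it is also at most $K^{-\ell}|I|$.*

**Proof.** Tasks whose planned starts lie among $N$ consecutive integers are planned to run within $N+p-1$ periods. Their expected work on one machine is therefore at most $N+p-1$.

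Fix $\ell$ and $S$. By (3.2), $\rho_k\in I$ confines $y_k$ to a range of $|I|+(\mu-1)\Lambda_\ell$ integers, the same for all tasks. Since $\Lambda_\ell\ge p$, the first assertion follows.

Now fix one ready time and let $W=K\mu\Lambda_\ell$. A task of level $\ell$ can receive this time only if $y_k$ lies in a certain range of $W+(\mu-1)\Lambda_\ell$ integers, and then for at most one value of $S$. For $\ell<L$ the expected work with this ready time is thus at most

$$\gamma_\ell\frac{W+\mu\Lambda_\ell}{W}=K^{-\ell}\Big(1-\frac1K\Big)\Big(1+\frac1K\Big)\le K^{-\ell}.\qquad\square$$

**Lemma 3.2.** *One can select options of positive probability, one per job, whose total cost is at most its expectation and which have the following property. For every machine, level and $I$, the work of that level with ready time in $I$ exceeds its expectation by at most $\Delta$.*

**Proof.** Regard the probabilities of the options as nonnegative variables which sum to 1 for each job. For each machine and level, list the tasks of all options in order of ready time. There are at most $n\mu(L+1)$ nonempty lists. The *load* of a stretch of a list is the sum of its processing times, each multiplied by the variable of its option.

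We proceed in rounds. In each round we designate certain stretches as *groups*. We keep their loads fixed, keep fixed all variables equal to 0 or 1, and move to an extreme point of minimum cost. The number of fractional variables is then at most the number of group and job equations involving unfixed variables.

In the first round, cut each list into groups of load at most $2p$, all but the last having load at least $p$. The total load is at most $n\mu p$, so at most $F_0=n\mu(L+3)$ variables remain fractional. Any stretch consists of whole groups and parts of at most two others, so its load rises by at most $4p$.

In a later round, suppose $F$ variables are fractional, and retain only their tasks in the lists. Cut each list into groups of exactly $4\mu$ tasks, leaving a shorter remainder unconstrained. There are at most $F/4$ groups, and at most $F/2$ jobs have fractional variables. Hence at most $3F/4$ variables remain fractional. Apart from whole groups, a stretch contains at most $8\mu$ retained tasks, so its load rises by at most $8\mu p$.

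There are at most $1+3.5\ln F_0$ later rounds. The total rise is at most $4p+8\mu p+28\mu p\ln F_0\le\Delta$, and the cost never increases. $\square$

**Lemma 3.3.** *In step 3, each task of level $\ell$ is completed within $\Lambda_\ell$ periods of its ready time.*

**Proof.** A machine does not idle while a task waits, and its total work is at most $n\mu p\le\Lambda_L$. This settles $\ell=L$.

Let $\ell<L$, and consider a task with ready time $\rho$ and start time $s$. Call this task, and those ranked before it, *urgent*. Let $t-1$ be the last integer time before $s$ at which the machine begins either an idle period or a task which is not urgent. No urgent task was waiting then. Hence all urgent tasks started in $[t,s]$ have ready times in $[t,s]$, and those of level $\ell$ have ready times in $[t,\rho]$.

The machine is busy from $t$ to $s+1$ and spends fewer than $p$ of these periods on work which is not urgent. Lemmas 3.1 and 3.2 give

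$$s+1-t\le p+\sum_{h<\ell}\gamma_h(s+1-t+\mu\Lambda_h)+K^{-\ell}(\rho+1-t)+(\ell+1)\Delta.$$

Since $\sum_{h<\ell}\gamma_h=1-K^{-\ell}$, this and (3.1) imply

$$K^{-\ell}(s-\rho)\le p+(\ell+1)\Delta+\mu\sum_{h<\ell}\lambda_h\le\lambda_\ell-p.$$

Thus $s+p\le\rho+\Lambda_\ell$. $\square$

**Proof of Theorem 2.1.** If task $k$ must precede task $k'$ of the same job, then $\rho_{k'}\ge\rho_k+\Lambda_\ell$. By Lemma 3.3, step 3 satisfies all precedence constraints.

In case (b), each task starts between $y_k$ and $y_k+(K+1)\mu\Lambda_\ell$. The schedule is therefore feasible and costs no more than the selected options. Their cost is at most

$$w^*+(K+1)\mu\sum_{\ell\le L}\gamma_\ell\Lambda_\ell\sum_j\omega_j\le w^*+B\sum_j\omega_j.$$

In case (a), the selected plans cost at most $w^*$, and step 3 completes each task by its planned start. An early task of level $\ell$ has ready time in $[-(K+1)\mu\Lambda_\ell,-1]$. By Lemmas 3.1 and 3.2 and (3.1), the early work on a machine is at most

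$$\sum_{\ell\le L}\big((K+2)\mu\lambda_\ell+\Delta\big)\le(K+2)\lambda_{L+1}=B/\mu.$$

So each round of step 4 is long enough. Predecessors of early tasks are early, so the result is feasible. No task starts more than $B$ periods later than planned.

Finally, consider weighted tardiness in a job shop without release dates. The plans of a job are paths in an acyclic network of size polynomial in $\mu$ and $T$, so a linear program of size polynomial in $n$, $\mu$ and $p$ gives an optimal fractional schedule. Since $K^L\le2^Ln$, the number of options is also polynomial in these quantities.

If $p>n\mu$, take $p/(n\mu)$ as the unit of time and round the processing times up. For fixed machine sequences this delays each completion by at most $p$ original periods. As $B$ is proportional to $p$, the error of the algorithm is unchanged in original units. Restoring the processing times and shifting left gives the required schedule. $\square$

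By complementary slackness, the plans in part (a) solve the Lagrangian problem at the optimal prices. The algorithm is thus a guaranteed form of the practice in [10] of converting a Lagrangian solution into a feasible one.

## 4. Construction of difficult problems

The notation of Section 3 is not used in this section. Fix an integer $d\ge3$ and a number $\delta>0$ with $1/\delta$ an integer. Let $G$ be a graph of maximum degree at most $d$, with edge set $E$ and no isolated vertices. Call $G$ *bad* if every assignment of three colors to its vertices leaves at least $\delta|E|$ edges monochromatic. For example, $K_4$ is bad with $d=3$ and $\delta=1/6$.

We will use the following known result. *For suitable constants $d$ and $\delta$, it is NP-hard to distinguish 3-colorable graphs of maximum degree at most $d$ from bad ones* (Petrank [15]; see [7] for bounded degree).

The idea of the construction is this. Between two machines which never idle, the stock of unfinished work is constant. Suppose jobs pass through a line of $r+1$ such machines and make a detour between two of them, the position of the detour changing occasionally. Each of the $r$ positions must then hold, at all times, enough stock to fill the detour. Nesting this arrangement $L$ times multiplies the stock by $r^L$. The innermost detour is longer when $G$ is bad, but a fractional schedule does not detect this.

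**Parameters.** For integers $r\ge2$ and $L\ge1$, let

$$q=30d,\qquad g=10qr/\delta,\qquad D=r^L(12g+5qr),\qquad \bar\mu=5g+2+L(r+1),$$

$$H_\ell=(16D/\delta)(4r)^{L-\ell},\qquad J=32r\bar\mu H_1,\qquad J'=20q|E|^2gD\bar\mu,\qquad N=J'(rJ)^Lg.$$

Every job has an *index* $j\in\{1,\dots,N\}$ and due date $qj+D$.

**Streams.** Orient the edges arbitrarily. Each edge $e=(v,v')$ has a *stream* of $N$ jobs, one of each index. The stream has its own machines $A_{\ell,i}$ and $Y_h$. All streams share the machines $M_{h,v}$, one for each $h=1,\dots,g$ and each vertex $v$. Tasks take $q$ periods on an $A$-machine, 3 on an $M$-machine, and 1 on a $Y$-machine.

The *core* of the route consists of $g$ layers, layer $h$ being

$$M_{h,v},\ Y_h,\ M_{h,v'},\ Y_h,\ M_{h,v}.$$

A job of type $(\tau_1,\dots,\tau_L)\in\{1,\dots,r\}^L$ follows the route $R_L$ of $\bar\mu$ tasks, where

$$R_0=(A_{0,0},\ \text{core},\ A_{0,1}),$$

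$$R_\ell=(A_{\ell,0},\dots,A_{\ell,\tau_\ell-1},\ R_{\ell-1},\ A_{\ell,\tau_\ell},\dots,A_{\ell,r}).$$

Types are determined by the index. A 0-*block* consists of $g$ consecutive indices. An $\ell$-*block* consists of $r$ consecutive *phases*, each made of $J$ consecutive $(\ell-1)$-blocks. Jobs in the $s$th phase have $\tau_\ell=s$. The indices $1,\dots,N$ form $J'$ consecutive $L$-blocks.

**Fillers.** The stream jobs of one index bring at most $6d$ units of work to each $M$-machine, and this amount is a multiple of 3. Add *filler* jobs of that index, each a single task of length 3, to raise the amount to $q$. Every $A$-machine and $M$-machine now has exactly $q$ units of work per index.

The total number $\bar n$ of jobs satisfies $\bar n\le N|E|gq$. There are at most $|E|\bar\mu$ machines. For an integer $C\ge1$ depending only on $d$ and $\delta$,

$$\bar n\le|E|^3r^{CL^2},\qquad \bar\mu\le CrL.\tag{4.1}$$

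We first show how the due dates can be met.

**Lemma 4.1.** *The $A$-tasks of a stream can be scheduled at nonnegative times, in route order and without conflict, so that job $j$ ends at $qj+D$ and has the interval $[qj+\kappa,\ qj+\kappa+12g+q]$ available for its core. Here $\kappa\ge0$ is a multiple of $q$ which is the same for all jobs and streams.*

**Proof.** Measure time in slots of length $q$. Put $b_0=12g/q+2$ and $b_\ell=r(b_{\ell-1}+r+2)$. We show by induction that $R_\ell$ can be scheduled so that job $j$ leaves it at time $j$, its core interval is at a fixed offset from $j$, and nothing starts before $-b_\ell$. For $\ell=0$, let each job proceed without waiting, allowing $12g/q+1$ slots for the core.

For $\ell\ge1$, write $b=b_{\ell-1}$ and $A_i=A_{\ell,i}$. Move the schedule of $R_{\ell-1}$ earlier by $r$ slots. If job $j$ visits $A_i$ after $R_{\ell-1}$, *fix* that task in the slot ending at $j-r+i$. This schedules all tasks on $A_r$.

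We place the remaining tasks for $i=r-1,\dots,0$ in turn, so that none on $A_i$ starts before $-\beta_i$, where $\beta_i=(r-i)(b+r+2)$. Each remaining task on $A_i$ has a deadline, namely the start of its successor. For integer $t$, let $Q(t)$ count the jobs whose task on $A_i$ is fixed to end by $t$ or has deadline at most $t$. These jobs are of two kinds.

Jobs of the first kind start on $A_{i+1}$ by time $t$. If there are any, their number is at most $t+1+\beta_{i+1}$.

Every other counted job has $\tau_\ell=i+1$, has entered $R_{\ell-1}$ by $t$, and has index greater than $t$. Suppose there are such jobs. At most $t+1+b+r$ jobs have entered $R_{\ell-1}$ by $t$, including all those of index at most $t$. So the second kind number at most $\min(t,0)+b+r+1$.

It follows that $Q(t)\le t+\beta_i$ whenever $Q(t)>0$. The fixed tasks therefore lie after $-\beta_i$, and the remaining tasks meet their deadlines when placed in deadline order in the free slots from $-\beta_i$ on. Since $\beta_0=b_\ell\ge b+r$, the induction is complete.

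Finally, $b_L\le r^L(b_0+2r+4)\le D/q$. Delay the whole schedule by $D/q$ slots. The core of job 1 is preceded by an $A$-task, so $\kappa\ge0$. $\square$

**Lemma 4.2.** *For every $G$ we have $w^*=0$. If $G$ is 3-colorable, then $z^*=0$.*

**Proof.** Schedule the $A$-tasks by Lemma 4.1. Greedily assign numbers $\varepsilon_e\in\{0,\dots,2d-1\}$ to the edges so that adjacent edges differ. Given $\phi_e\in\{0,1,2\}$ and $\eta_e\in\{1,2\}$, let job $j$ of stream $e=(v,v')$ begin layer $h$ at

$$qj+\kappa+15\varepsilon_e+12(h-1)+\phi_e,$$

and start its five tasks $0$, $3$, $3+\eta_e$, $8$ and $9$ periods later. The core fits in its interval, and there are no conflicts on $Y$-machines. On each $M$-machine, different stream jobs use disjoint intervals of length 15. Modulo 3, the stream starts its tasks on $M_{h,v}$ at $\phi_e$ and on $M_{h,v'}$ at $\phi_e+\eta_e$.

Suppose all stream tasks on an $M$-machine start at times congruent to the same $\psi\in\{0,1,2\}$. Put the fillers, in index order, into the free intervals $[\psi+3k,\psi+3k+3]$, $k\ge0$. The interval $[\psi,\psi+qj]$ contains no stream task of index greater than $j$, so it has room for all fillers of index at most $j$. All fillers are on time.

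If $\chi$ is a proper coloring with colors 0, 1, 2, take $\phi_e=\chi(v)$ and $\eta_e\equiv\chi(v')-\chi(v)\pmod 3$. The condition of the last paragraph holds on every $M$-machine, and $z^*=0$.

For arbitrary $G$, take $\eta_e=1$ and let $\phi_e$ be uniform. Expected usage depends only on the distribution of each job separately, so we may couple the $\phi_e$ differently when examining different machines. For $M_{h,v}$, draw $\psi$ uniformly. Take $\phi_e\equiv\psi$ on edges leaving $v$ and $\phi_e\equiv\psi-1$ on edges entering $v$, and place the fillers of this machine as above. Each $\phi_e$ is uniform and the machine never has a conflict. This defines a fractional schedule with no tardiness. It ends by $qN+D\le T$, so $w^*=0$. $\square$

Now fix an arbitrary schedule. The *window* of a block or phase with indices $a+1,\dots,b$ is the time interval $[qa,qb]$. At time $t\in[0,qN]$, a job of index $j$ is *behind* if $qj\le t$ and it is unfinished. It is *ahead* if $qj>t$ and it was started before $t$. Let $U_e(t)$ count the jobs of stream $e$ which are behind or ahead.

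At most $\lceil t/q\rceil$ jobs of a stream can start before $t$, because all begin on $A_{L,0}$. Hence the number ahead exceeds the number behind by at most 1, and

$$U_e(t)\le2\,(\text{number of jobs of stream }e\text{ behind at }t)+1.\tag{4.2}$$

Let $\sigma=12g+15qr$, and note that $\sigma\le15g$.

**Lemma 4.3.** *Let $I$ be the window of an $\ell$-block and $S$ a set of jobs of stream $e$. Suppose that*

(i) *throughout $I$, every $A$-machine of the stream is busy with jobs of $S$;*

(ii) *the mean of $U_e$ over $I$ is at most $H_\ell$;*

(iii) *any job of the stream whose core lies within $I$ takes at least $\sigma$ periods to pass through it.*

*Then at some time in $I$, the work done so far on $S$ by the first machine of $R_\ell$ exceeds that done on $S$ by its last machine by at least $\sigma r^\ell$.*

**Proof.** All $A$-tasks have the same length. Hence, at any time, the work done on a job by an $A$-machine is at least that done on it by any $A$-machine later in its route. We use this fact throughout and argue by induction on $\ell$.

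Let $\ell=0$. The window has length $qg\ge\sigma$. In its last $\sigma$ periods, $A_{0,0}$ does $\sigma$ units of work on jobs of $S$. By (iii), none of these jobs has received any work on $A_{0,1}$ by the end of $I$. This proves the assertion.

Let $\ell\ge1$. For $s=1,\dots,r$, let $\Phi_s$ be the work done so far on $S$ by $A_{\ell,s-1}$ minus that done by $A_{\ell,s}$. By (i), $\Phi_s$ is constant on $I$. It suffices to prove $\Phi_s\ge\sigma r^{\ell-1}$ for each $s$.

Let $P$ be the $s$th phase. The mean of $U_e$ over its window is at most $rH_\ell$. Consider a job of the stream which is outside $P$ but is processed during the middle half of that window. It is either behind throughout the first quarter or ahead throughout the last quarter. There are therefore at most $4rH_\ell$ such jobs.

Each of their tasks overlaps at most two windows of $(\ell-1)$-blocks, so together they overlap at most $8r\bar\mu H_\ell\le J/4$ such windows. The middle half contains $J/2$ windows. In at least $J/4$ of them, every job of the stream being processed belongs to $P$. In one of these, the mean of $U_e$ is at most $4rH_\ell=H_{\ell-1}$.

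Apply the induction hypothesis to this window and the set $S\cap P$. These jobs pass through $R_{\ell-1}$ between $A_{\ell,s-1}$ and $A_{\ell,s}$. At some time they therefore contribute at least $\sigma r^{\ell-1}$ to $\Phi_s$. The other jobs contribute nonnegative amounts. $\square$

**Lemma 4.4.** *If $G$ is bad, then $z^*\ge\delta^2\bar n\,r^L/(10q)$.*

**Proof.** Let $Z$ be the total tardiness of the schedule. Since $\bar n\le10N|E|q^2r/\delta$, it suffices to prove

$$Z\ge\delta N|E|q\,r^{L+1}.\tag{4.3}$$

We may assume $Z\le N|E|D$, since otherwise (4.3) holds.

We first select a window. A job is behind for at most $D$ periods plus its tardiness. The mean number of jobs behind over $[0,qN]$ is thus at most $(Z+\bar nD)/(qN)\le2|E|gD$. At some time in $[qN/2,qN]$, at most $4|E|gD$ jobs are behind.

Each $A$-machine and $M$-machine has $q$ units of work per index and at most $q$ per job. Up to that time it has therefore idled for at most $q+4q|E|gD\le5q|E|gD$ periods. Summing over machines gives at most $J'/4$ idle periods. Of the $J'/2$ windows of $L$-blocks in $[0,qN/2]$, at least $J'/4$ contain no idle period of any of these machines.

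By (4.2), the mean of $\sum_eU_e$ over $[0,qN]$ is at most $4|E|D/q+|E|\le|E|D$. Hence one of these windows, say $I$, has mean at most $4|E|D$. All but at most $\delta|E|/4$ streams satisfy condition (ii) of Lemma 4.3 on $I$.

We next check condition (iii). During $I$, the machine $M_{h,v}$ runs tasks of length 3 without a break, so its start times in $I$ have a common residue $\chi_h(v)$ modulo 3. Consider a job of stream $(v,v')$ passing through layer $h$ within $I$. Its successive starts on $M$-machines in this layer are at least 4 periods apart. Its two starts on $M_{h,v}$ are therefore at least 9 apart, and the layer takes at least 12 periods. If $\chi_h(v)=\chi_h(v')$, the successive starts are at least 6 apart, and the layer takes at least 15.

Each coloring $\chi_h$ has at least $\delta|E|$ monochromatic edges. Hence at least $\delta|E|/2$ edges are monochromatic in at least $\delta g/2$ layers. For their streams, the core takes at least $12g+3\delta g/2=\sigma$ periods.

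Thus at least $\delta|E|/4$ streams satisfy Lemma 4.3 with $\ell=L$ and $S$ the whole stream. In such a stream, by some time $t\le qN/2$ the last machine has done at most $t-\sigma r^L$ units of work. This lost time cannot be recovered. For $k>N/2$, the $k$th job of the stream to finish therefore does so no earlier than $qk+\sigma r^L$.

The due dates of these $N/2$ jobs sum to at most $\sum_{k>N/2}(qk+D)$. Their tardiness is at least

$$\tfrac12N(\sigma r^L-D)=5Nq\,r^{L+1}.$$

Summing over the streams proves (4.3). $\square$

**Proof of Theorem 2.2.** Part (c) follows from Lemmas 4.2 and 4.4 with $G=K_4$ and $r=2$.

For (a) and (b), let $n\ge|E|^6$ be sufficiently large and let $\ln n\le\mu\le n$. Take $r$ to be the largest integer with $r^{4C}\le\mu$, and $L$ the largest integer with $r^{2CL^2}\le n$. Then $r\ge2$ and $L\ge1$. By (4.1),

$$\bar n\le n,\qquad \bar\mu\le C\mu^{1/4}\sqrt{\ln n}\le\mu.$$

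Also $\ln r\ge(\ln\mu)/(8C)$ and $L\ge\frac12\sqrt{\ln n/(2C\ln r)}$, so

$$L\ln r\ge\frac{\sqrt{\ln n\ln\mu}}{8C}.$$

Take $\lfloor n/\bar n\rfloor$ copies of the problem on separate machines. Bring the number of jobs to $n$ by adding unit jobs, each due at time 1 on its own machine. The resulting problem has $w^*=0$, and has $z^*=0$ if $G$ is 3-colorable. If $G$ is bad, then $z^*\ge\delta^2nr^L/(20q)$. This implies (2.1) for a suitable $c$ and all large $n$. All processing times are at most the constant $q$.

Taking $G=K_4$ proves (a). Taking the graphs of the cited hardness result, with $n$ polynomial in $|E|$, gives a polynomial reduction and proves (b). $\square$

## 5. The one-machine problem

The growth found in Section 4 depends on jobs with several tasks. For the problem treated in [10], the gap per job is at most the average processing time $T/n$.

**Theorem 5.1.** *For total tardiness on one machine, with single-task jobs, integer due dates and no release dates, $z^*\le w^*+T$.*

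**Proof.** Number the jobs so that $p_1\le\dots\le p_n$. We may assume that the due dates $d_j$ are nonnegative, since raising one to 0 changes $z^*$ and $w^*$ equally.

For $t=0,\dots,T-1$, let $h_j(t)$ be the probability, in an optimal fractional schedule, that job $j$ is due by $t$ and unfinished at $t$. Then $h_j$ vanishes before $d_j$, and from $d_j$ on it is nonincreasing with values in $[0,1]$. Moreover,

$$\sum_{j,t}h_j(t)\le w^*,\qquad \sum_jp_jh_j(t)\ge\sum_{d_j\le t}p_j-t.\tag{5.1}$$

Among all arrays with these properties, choose one which maximizes $\sum_{j,t}j\,h_j(t)$.

Suppose $h_j(t)>0$, $i>j$ and $d_i\le t$. Then $h_i(t)=1$ if $d_i=t$, and $h_i(t)=h_i(t-1)$ otherwise. If not, a small amount could be moved from $h_j$ to $h_i$ at all times from $t$ on at which $h_j$ is positive, contradicting the choice of the array.

Let $N_j(t)=\sum_{i\ge j}h_i(t)$ and $\hat h_j(t)=\lceil N_j(t)\rceil-\lceil N_{j+1}(t)\rceil\in\{0,1\}$. If $\hat h_j(t)=1$, then $h_j(t)>0$. If also $t>d_j$, then $N_{j+1}(t)-N_{j+1}(t-1)$ is an integer and $h_j(t-1)\ge h_j(t)$, so $\hat h_j(t-1)=1$. Thus $\hat h_j$ is the indicator of an interval $[d_j,c_j)$ with $c_j\ge d_j$.

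Writing $p_0=0$, we have

$$\sum_jp_j\hat h_j(t)=\sum_j(p_j-p_{j-1})\lceil N_j(t)\rceil\ge\sum_jp_jh_j(t).$$

By (5.1), the jobs with $c_j\le t$ have total length at most $t$. Sequencing by increasing $c_j$ therefore completes each job by $c_j$. The total tardiness is at most $\sum_t\lceil N_1(t)\rceil\le w^*+T$. $\square$

We conclude with two observations. First, the dual in [10] includes additional ordering constraints and is at least $w^*$, so Theorem 5.1 applies to it. Its relative error is therefore $O(1/n)$ whenever $z^*$ is of order $nT$.

Second, our estimates for job shops match only when $\mu$ grows with $n$. For fixed $\mu$, Theorem 2.1 gives a gap of at most $p\,n^{o(1)}$ per job, and we do not know whether a bound independent of $n$ holds for total tardiness.
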